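\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\PH}{\mathsf{PH}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}

\title{The Complexity of Optimally Competitive Monotone Estimation:\\ A Sharp Threshold at the Universal Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monotone estimation problem (MEP) asks for an unbiased nonnegative estimate of a function of the data, from a sample that is governed by one random seed. Coordinated samples are the main example. An estimator is $c$-competitive if its second moment on every data vector is at most $c$ times the least possible. Cohen defined the \emph{universal ratio} $U$, the best ratio that can be guaranteed for all MEPs with finite variances, and asked for a general construction of the estimator with the best ratio for a given MEP.

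We show that this estimator always exists, and determine how well it can be approximated efficiently. We consider nonnegative weighted sums of union and intersection expressions over coordinated samples of sets. For these queries the optimal ratio can be approached in polynomial space, and for each fixed $\eps>0$ the ratio $U+\eps$ is attainable in polynomial time. It is $\PSPACE$-complete to distinguish optimal ratio at most $1+\eps$ from optimal ratio at least $U-\eps$. Unless $\PSPACE=\PH$, there are queries with optimal ratio at most $1+\eps$ for which no estimator of polynomial circuit size is $(U-\eps)$-competitive.

The lower bounds use a growing number of sets and exponentially small sampling probabilities. If there are one-way permutations secure against polynomial-size circuits, the circuit lower bound also holds with sampling probabilities bounded below by a constant, and even when a small constant relative bias is allowed. The proofs do not use the value of $U$.
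\end{abstract}

\section{Introduction}

Suppose that a data vector $v$ from a domain $\mathbf V$ is sampled using a single uniform \emph{seed} $u\in(0,1]$. The \emph{outcome} $S$ tells us $u$ and the set $S^*(u,v)$ of vectors that give the same sample as $v$ under that seed. The scheme is \emph{monotone} if this set can only shrink as $u$ decreases. A \emph{monotone estimation problem} (MEP) \cite{C14} consists of such a scheme and a function $f:\mathbf V\to[0,\infty)$. In this paper an \emph{estimator} is a nonnegative function $\hat f$ of the outcome whose expectation is $f(v)$ for every $v$.

The model comes from coordinated sampling \cite{BEJ}. In the simplest case we have $r$ sets of keys. Each key is hashed to a seed, and set $i$ retains those of its keys whose seed is at most $p_i$. For one key, the data is its membership vector $v\in\{0,1\}^r$, and $v_i$ is known exactly when $u\le p_i$. Adding up estimates over keys gives estimates for the sizes of unions, intersections and other aggregates. The weighted version gives estimates of $L_p$ distances \cite{Ckdd}.

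An MEP rarely has an estimator that minimizes the variance on all data at once. Cohen and Kaplan \cite{CK} therefore proposed a competitive criterion. An estimator is \emph{$c$-competitive} if, on each $v$, its second moment is at most $c$ times the least second moment that any estimator has on $v$. We write $c^*$ for the infimum of such $c$ for a given MEP, and call it the \emph{optimal ratio}. The \emph{universal ratio} $U$ is the supremum of $c^*$ over all MEPs that admit finite variances. Cohen and Kaplan proved $U\le84$, and the L$^*$ estimator gives $U\le4$ \cite{C14}. In \cite{Ctight}, Cohen lowered the bound to $27/8$. She also showed $U\ge10/9$ by an example and $U\ge1.44$ by computation.

That paper poses two problems:
\begin{quote}
$\bullet$ Find the value of $U$.

$\bullet$ Given an MEP, construct an estimator that attains its own optimal ratio $c^*$.
\end{quote}
We address the second, which Cohen singles out as having practical as well as theoretical interest. She solved it numerically for certain one-dimensional families and asked for a general construction. The gains in her examples are substantial. For the function underlying the Manhattan distance, the ratio drops from $2$ for L$^*$ to about $1.204$.

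When the domain is listed explicitly, finding the best estimator is a convex program. But a query on $r$ sets has $2^r$ data vectors, and a general construction should work from the description of the query. We study \emph{set-expression MEPs}. The input is a list of rational sampling probabilities $p_1,\dots,p_r$ and a function
\[
f(v)=\sum_j w_j\varphi_j(v),\qquad v\in\{0,1\}^r,
\]
where the weights $w_j\ge0$ are rational and each $\varphi_j$ is a formula built from AND and OR. Summed over keys, $f$ is a weighted total of the sizes of sets formed by intersections and unions. The least value of $f$ consistent with an outcome is found by setting the unseen entries to $0$. So L$^*$ is easy to compute here, and any difficulty comes from optimizing the ratio.

Section~\ref{sec:upper} gives upper bounds. Every MEP with finite variances has an estimator that attains $c^*$. On a finite domain it is given by a recursion, which for set-expression MEPs can be evaluated to any accuracy in polynomial space. We then construct, for each fixed $\eps>0$, one $(U+\eps)$-competitive rule for all these MEPs. It runs in polynomial time whenever lower bounds on $f$ can be evaluated in polynomial time.

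Section~\ref{sec:lower} contains the main result: in the worst case, efficient computation cannot improve on this universal rule. For set-expression MEPs it is $\PSPACE$-complete to distinguish $c^*\le1+\eps$ from $c^*\ge U-\eps$. Moreover, unless $\PSPACE=\PH$, there are instances with $c^*\le1+\eps$ on which no estimator of polynomial circuit size achieves $U-\eps$. This holds however much time is spent designing the circuit.

The threshold is sharp at both ends. When $c^*=1$ exactly, L$^*$ attains it. Thus, assuming $\PSPACE\ne\PH$, the best ratio that efficient estimators guarantee on set-expression MEPs with $c^*\le c$ is
\[
1\quad\text{if }c=1,\qquad\qquad U\quad\text{for every }c>1.
\]

These hard instances have exponentially small sampling probabilities, and the proof uses exact unbiasedness. We also prove a circuit lower bound that needs neither, assuming one-way permutations secure against polynomial-size circuits. All our lower bounds concern specially constructed queries on many sets. They do not apply to a fixed simple query such as an $L_p$ distance.

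Several of our tools come from elsewhere. We view estimates as schedules in the speed scaling model of Yao, Demers and Shenker \cite{YDS}, with a common deadline. The universal rule uses the shifting technique of Hochbaum and Maass \cite{HM}. The hardness proof uses the arithmetization of \cite{LFKN,Shamir,Shen}, the device of combining several evaluations along a curve \cite{ALMSS}, and the halving rule for prediction \cite{Littlestone}. Interactive proofs were used for $\PSPACE$-hardness of approximation by Condon et al.\ \cite{CFLS}, and Bishop and Dodis \cite{BD} studied proofs that tolerate corrupted communication. We need a version that tolerates adversarial challenges in almost all rounds, and we prove it in full. The closest analogues of our lower bounds that we know in the literature are in online learning: Schaefer's theorem that the optimal mistake bound of a circuit-defined class is $\PSPACE$-complete \cite{Schaefer}, and Blum's cryptographic lower bound for efficient learners \cite{Blum}.

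\section{Preliminaries}\label{sec:prelim}

For a function $g$ on $(0,1]$, we write $\|g\|$ for its $L^2$ norm and call $\int g$ its \emph{mass}. For an outcome $S$, let $\underline f(S)$ be the infimum of $f$ on $S^*$. The \emph{lower bound function} of $v$ is $L_v(u)=\inf\{f(z):z\in S^*(u,v)\}$. It is nonincreasing, and the outcome at seed $u$ determines it on $[u,1]$.

A \emph{schedule} for a bounded nonincreasing function $L\ge0$ is a function $g\ge0$ such that
\[
\int_x^1g\le L(x)\quad\text{for all }x\in(0,1],\qquad\qquad \int_0^1g=L(0^+).
\]
Let $\opt(L)$ be the least value of $\|g\|^2$ over schedules, and let $\opt(v)=\opt(L_v)$.

We use the following results of \cite{CK,C14}. An estimator exists if and only if $L_v(0^+)=f(v)$ for all $v$. Every estimator, restricted to $v$, is a schedule for $L_v$. The least second moment of an estimator on $v$ is $\opt(v)$, and it is attained by the negated slope of the lower convex hull of $L_v$. From now on we consider only MEPs that have an estimator and satisfy $\opt(v)<\infty$ for all $v$. On these, the L$^*$ estimator, defined by
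\begin{equation}\label{eq:Lstar}
\hat f(u,v)=\frac1u\Big(L_v(u)-\int_u^1\hat f(x,v)\,dx\Big),
\end{equation}
is $4$-competitive.

\paragraph{Jobs.} A \emph{job} of size $J\ge0$ at \emph{level} $\rho$ is the function $J\cdot\mathbf 1_{(0,\rho]}$. A \emph{job list} is a sum of jobs with finite total size, whose levels form a finite sequence or decrease to $0$. On a job list $L$, the L$^*$ rule spreads each job uniformly over $(0,\rho]$. Its squared norm is at most $4\opt(L)$.

\begin{lemma}\label{lem:super}
If a job list $L$ is a sum of job lists $L_j$, then $\sum_j\opt(L_j)\le\opt(L)$. In particular, decreasing the sizes of jobs cannot increase $\opt$.
\end{lemma}
\begin{proof}
Let $L$ have jobs $J_1,J_2,\dots$ at levels $\rho_1>\rho_2>\cdots$, and let $g$ be a schedule for $L$. Assign to job $k$ the part of $g$ on which $\int_u^1g$ lies between $\sum_{i<k}J_i$ and $\sum_{i\le k}J_i$. This part is supported in $(0,\rho_k]$. Divide it among the $L_j$ in proportion to their shares of job $k$. This writes $g=\sum_jg_j$, where $g_j\ge0$ is a schedule for $L_j$. Hence $\|g\|^2\ge\sum_j\|g_j\|^2$.
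\end{proof}

The next lemma gives a near converse when the lists lie at well separated levels.

\begin{lemma}\label{lem:orth}
Let $0<\eta<1$ and $\kappa=(1+\eta)/(1-\eta)$. Suppose $g_j\ge0$ is supported in $(0,a_j]$ and constant on $(0,b_j]$, where $b_j\le a_j$ and $a_{j+1}\le\eta^2b_j$. Then $\|\sum_jg_j\|^2\le\kappa\sum_j\|g_j\|^2$.
\end{lemma}
\begin{proof}
Let $j<k$. On the support of $g_k$, the function $g_j$ is a constant that is at most $\|g_j\|/\sqrt{b_j}$. Also $\int g_k\le\sqrt{a_k}\,\|g_k\|$. So $\int g_jg_k\le\eta^{k-j}\|g_j\|\|g_k\|$. Now use $2\|g_j\|\|g_k\|\le\|g_j\|^2+\|g_k\|^2$ and $1+2\sum_{i\ge1}\eta^i=\kappa$.
\end{proof}

\paragraph{Finite domains.} If $\mathbf V$ is finite, there are levels $1=\rho_0>\dots>\rho_K>\rho_{K+1}=0$ such that, apart from endpoints, the sets $S^*(u,v)$ do not change on each interval $(\rho_{k+1},\rho_k]$. Let $\Delta_k$ be the length of this interval. Averaging an estimator over each interval does not increase any second moment. So it suffices to consider \emph{step} estimators, and likewise step schedules.

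We often use two consequences of elementary inequalities. A function with mass $W$ on $(0,p]$ has $\|g\|^2\ge W^2/p$. A nonnegative step function with mass $W$, whose steps have length at least $\Delta$, has $\|g\|^2\le W^2/\Delta$.

For rational $\gamma\in(0,1)$ and positive integers $N,H$, the \emph{block problem} $\mathcal B(\gamma,N,H)$ is the following MEP. The data is $\sigma=(\sigma_0,\dots,\sigma_{N-1})\in\{0,\dots,H\}^N$, entry $i$ is revealed when $u\le\gamma^i$, and $f(\sigma)=\sum_i\sigma_i$. The lower bound function of $\sigma$ has a job of size $\sigma_i$ at level $\gamma^i$. All intervals of this MEP have length at least $\Delta=(1-\gamma)\gamma^{N-1}$.

\section{Upper bounds on the attainable ratio}\label{sec:upper}

We first construct the optimally competitive estimator without regard to running time.

\begin{theorem}\label{thm:optimal}
\begin{enumerate}
\item[(i)] Every MEP has a $c^*$-competitive estimator.
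\item[(ii)] Given a set-expression MEP and a rational $\delta>0$, one can approximate $c^*$ within $\delta$, and evaluate a $(c^*+\delta)$-competitive estimator, in polynomial space.
\item[(iii)] If the domain is finite and $c^*=1$, then L$^*$ is $1$-competitive.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) For $0<\delta\le1$, consider families $(g_v)_{v\in\mathbf V}$ in $L^2$ with three properties. Each $g_v$ is a schedule for $L_v$. Each satisfies $\|g_v\|^2\le(c^*+\delta)\opt(v)$. And $g_v=g_z$ almost everywhere on the seeds at which $v$ and $z$ have the same outcome. These families form a nonempty closed subset of a product of weakly compact balls. The subsets are nested in $\delta$, so they have a common member.

For this member, put $\hat f(u,v)=\liminf_n n\int_u^{u+1/n}g_v$, with value $0$ if $u=1$ or the limit is infinite. By monotonicity this depends only on the outcome. It equals $g_v$ almost everywhere.

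(ii) We describe the construction for any finite domain. Fix a target ratio $c$. For an outcome $S$ on interval $k$, let $M\le\underline f(S)$ be the mass already placed on larger seeds. On the last interval, all $v\in S^*$ have the same $f(v)$ and $\opt(v)$, and we set
\[
\Psi_c(S,M)=\frac{(f(v)-M)^2}{\Delta_K}-c\opt(v).
\]
For $k<K$ we set
\begin{equation}\label{eq:rec}
\Psi_c(S,M)=\min_{M\le M'\le\underline f(S)}\Big\{\frac{(M'-M)^2}{\Delta_k}+\max_{S'}\Psi_c(S',M')\Big\},
\end{equation}
where $S'$ ranges over the outcomes on interval $k+1$ that refine $S$. By backward induction, $\Psi_c(S,M)$ is the least achievable maximum, over $v\in S^*$, of the remaining second moment minus $c\opt(v)$. So a $c$-competitive estimator exists exactly when $\Psi_c(S,0)\le0$ for all outcomes on interval $0$. The minimizers in \eqref{eq:rec} then define one.

Next we discretize. Suppose that all values of $f$ are integer multiples of $\xi$. Round every cumulative mass $\int_{\rho_k}^1\hat f$ of a step estimator down to a multiple of $\xi$. The result is still an estimator, and its norm on each vector changes by at most $\xi(\sum_k1/\Delta_k)^{1/2}$. If $f(v)=0$ the estimate stays $0$, and otherwise $\sqrt{\opt(v)}\ge f(v)$. For a set-expression MEP, a number $\xi$ of polynomial bit length therefore changes the ratio by at most $\delta/2$.

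With $M'$ restricted to multiples of $\xi$, the recursion has polynomial depth and moves of polynomial length. The value $\opt(v)$ is computable in polynomial time from the lower hull. Depth-first evaluation and binary search on $c$ prove (ii).

(iii) Take a $1$-competitive step estimator and an outcome $S$ on interval $k$. Let $z$ minimize $f$ on $S^*$. Then $L_z$ is constant on $(0,\rho_k]$. The estimate on $z$ must also be constant there, since otherwise averaging would give a better schedule. Hence the estimate on $S$ satisfies \eqref{eq:Lstar}.
\end{proof}

The recursion examines all ways in which the outcome could be refined. The next rule uses only the part of the lower bound function that has already been seen.

\begin{theorem}\label{thm:universal}
The universal ratio $U$ is the supremum of the optimal ratios of block problems. For every fixed $\eps>0$ there are a rational $\gamma\in(0,1)$ and a rule that is a $(U+\eps)$-competitive estimator for every MEP. At seed $u$ the rule reads only the values $L_v(\gamma^k)$ with $\gamma^k\ge u$. When these are rational, it runs in time polynomial in their total bit length.
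\end{theorem}

The rule is constant between consecutive powers of $\gamma$. For a set-expression MEP, its average over each interval of the instance can therefore be computed in polynomial time. This gives a polynomial-time step estimator with ratio $U+\eps$.

Let $U_0$ be the supremum of the optimal ratios of block problems, so that $U_0\le U$. We prove the theorem by reaching ratio $U_0+\eps$ on every MEP. We begin with boundedly many levels and arbitrary job sizes.

\begin{lemma}\label{lem:block}
Fix $\gamma$, $N$ and $\delta>0$. There is a rule that maps real jobs $J_0,\dots,J_{N-1}\ge0$ at levels $1,\gamma,\dots,\gamma^{N-1}$, with sum $L$, to a step schedule $g$ satisfying
\[
\|g\|\le(\sqrt{U_0}+\delta)\sqrt{\opt(L)}.
\]
The value $g(u)$ depends only on the jobs at levels at least $u$. It is computed with a bounded number of arithmetic operations, roundings and look-ups in a fixed rational table.
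\end{lemma}
\begin{proof}
Let $\Lambda$ be a large integer and $H=2\Lambda(1+\Lambda)^N$. Fix a step estimator for $\mathcal B(\gamma,N,H)$ with ratio at most $U_0+1/\Lambda$. By the rounding argument above, its values can be taken to be rational.

Say that job $i$ \emph{opens an epoch} if $J_i>\Lambda(J_0+\dots+J_{i-1})$. The epoch contains job $i$ and all later jobs before the next opening. Its \emph{unit} is $w=J_i/\Lambda$. The running total is at most $2J_i$ after job $i$, and each further job of the epoch multiplies it by at most $1+\Lambda$. So every job of the epoch is at most $Hw$.

For each epoch, put $\sigma_j=\lfloor J_j/w\rfloor$ for jobs in the epoch and $\sigma_j=0$ for all others. Use $w$ times the fixed estimator on $\sigma$. This is $0$ above level $\gamma^i$, and below that level it needs only jobs already seen. Spread the rounding remainders uniformly over $(0,\gamma^{N-1}]$. The sum of these contributions over all epochs is a schedule $g$.

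By Lemma~\ref{lem:super}, the rounded jobs of the last epoch contribute a function of norm at most $\sqrt{(U_0+1/\Lambda)\opt(L)}$. Let $W=\sum_jJ_j\le\sqrt{\opt(L)}$. All jobs before the last epoch total at most $W/\Lambda$, and the remainders of the last epoch total at most $NW/\Lambda$. So the rest of $g$ has norm at most $(N+1)W/(\Lambda\sqrt\Delta)$. A large enough $\Lambda$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Let $L=L_v$, and define a job list $L'\le L$ by $L'(u)=L(\gamma^k)$ on $(\gamma^{k+1},\gamma^k]$. If $g$ is a schedule for $L$, then $g(u/\gamma)/\gamma$, supported on $(0,\gamma]$, is a schedule for $L'$. Hence $\opt(L')\le\opt(L)/\gamma$.

Choose a small $\eta$, an integer $q$ with $\gamma^q\le\eta^2$, and a large integer $m$. Partition the indices $k=0,1,\dots$ into \emph{cells} of $q$ consecutive indices. For a shift $\theta\in\{0,\dots,m-1\}$, call a cell a \emph{gap} if its number is congruent to $\theta$ modulo $m$. The gaps divide the remaining indices into runs of length at most $(m-1)q$.

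Schedule the jobs of each run by Lemma~\ref{lem:block}, after rescaling the seed. Let $L^\theta$ be the list of jobs in the gaps, and schedule it by L$^*$. Call the total $g^\theta$. The schedules of the runs satisfy the hypothesis of Lemma~\ref{lem:orth}. Together with Lemma~\ref{lem:super}, this gives
\[
\|g^\theta\|\le\sqrt\kappa\,(\sqrt{U_0}+\delta)\sqrt{\opt(L')}+2\sqrt{\opt(L^\theta)}.
\]

Our estimator is $g=\frac1m\sum_\theta g^\theta$. It is nonnegative, has mass $L(0^+)=f(v)$, and at seed $u$ uses only the jobs of $L'$ at levels at least $u$. Since $\sum_\theta L^\theta=L'$, Lemma~\ref{lem:super} gives $\sum_\theta\opt(L^\theta)\le\opt(L')$. By Cauchy--Schwarz,
\[
\|g\|\le\Big(\sqrt\kappa\,(\sqrt{U_0}+\delta)+\frac2{\sqrt m}\Big)\sqrt{\opt(L)/\gamma}.
\]
For $\gamma$ close to $1$, small $\eta$ and $\delta$, and large $m$, the ratio is at most $U_0+\eps$. Hence $U=U_0$. All parameters and tables depend only on $\eps$, which gives the time bound.
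\end{proof}

\section{Lower bounds for efficient estimation}\label{sec:lower}

Cohen's example \cite{Ctight} shows what makes a ratio exceed $1$. There is a job of size $1$ at level $1$, followed by a job of size $0$ or $1$ at level $1/2$. The optimal second moments are $1$ and $4$. An estimate $s$ on $(1/2,1]$ leads at best to second moments $1+(s-1)^2$ and $4+(s-2)^2$. The best choice, $s=4/3$, has ratio $10/9$. An estimator that could predict the second job would have ratio $1$.

We would like the sample to predict the jobs in a way that is hard to decode. A prediction can never be fully reliable, because every outcome is consistent with a vector whose lower bound rises no further. We therefore repeat a hard block problem many times, so that a few wrong predictions do not matter.

A \emph{circuit estimator} for a set-expression MEP receives the index of the interval containing the seed, the revealed entries, and a string of fair coins. It outputs a nonnegative rational number. Its moments are taken over the seed and the coins. The coins can stand in for digits of the position of the seed within its interval.

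Throughout the section, $0<\eps<(U-1)/2$ is fixed.

\begin{theorem}\label{thm:pspace}
For set-expression MEPs, it is $\PSPACE$-complete to distinguish $c^*\le1+\eps$ from $c^*\ge U-\eps$.
\end{theorem}

\begin{theorem}\label{thm:circuit}
Suppose that every set-expression MEP with $c^*\le1+\eps$ has a $(U-\eps)$-competitive circuit estimator of size polynomial in its description. Then $\PSPACE=\Sigma_4^p=\PH$.
\end{theorem}

\begin{theorem}\label{thm:crypto}
Assume there are one-way permutations secure against polynomial-size circuits. There are constants $p,\delta>0$ and set-expression MEPs $\mathcal M_n$, constructible in time polynomial in $n$, with the following properties. All sampling probabilities are at least $p$, and $c^*\le1+\eps$. Every polynomial-size family of circuits with nonnegative outputs and bias at most $\delta f(v)$ on every $v$ has ratio greater than $U-\eps$ on $\mathcal M_n$, for all large $n$.
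\end{theorem}

\subsection{From prediction to competitiveness}

Let $c_0=U-\eps/4$. By Theorem~\ref{thm:universal}, some block problem $\mathcal B(\gamma,N,H)$ has optimal ratio greater than $c_0$. Increasing $H$ cannot decrease the optimal ratio, so we may assume $H=2^h-1$. Let $\Sigma$ be its domain. Write $o(\sigma)$ for $\opt(\sigma)$ in this problem, and note that $o(\sigma)\ge1$ for $\sigma\ne0$. Every step schedule in this problem has squared norm at most $C_0=(NH)^2/\Delta$.

Choose a rational $\eta>0$ so that $\kappa=(1+\eta)/(1-\eta)$ satisfies
\[
\kappa<1+\eps,\qquad c_0/\kappa>U-\eps/2.
\]
Choose a rational $\lambda>0$ with $\lambda^2\le\eta^2\gamma^{N-1}$. All of these constants depend only on $\eps$.

For positive integers $G$ and $A$, the \emph{chain} is the following MEP. Its data is $(\sigma_1,\dots,\sigma_G)\in\Sigma^G$. There is a fixed job of size $A$ at level $1$. For $1\le t\le G$, \emph{stage} $t$ has a job of size $\lambda^t\sigma_{t,i}$ at level $\lambda^{2t}\gamma^i$, for $0\le i<N$. Each entry is revealed at its level, and $f$ is the total size of the jobs.

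Write $a_t=\lambda^{2t}$ and $b_t=a_t\gamma^{N-1}$ for the first and last levels of stage $t$. Multiplying sizes by $\lambda^t$ and levels by $\lambda^{2t}$ preserves squared norms. So Lemmas~\ref{lem:super} and~\ref{lem:orth} give
\begin{equation}\label{eq:chain}
A^2+\sum_to(\sigma_t)\ \le\ \opt(\sigma_1,\dots,\sigma_G)\ \le\ \kappa\Big(A^2+\sum_to(\sigma_t)\Big).
\end{equation}

\begin{lemma}\label{lem:chain}
The optimal ratio of the chain is at least $\dfrac{c_0}{\kappa(1+A^2/G)}$.
\end{lemma}
\begin{proof}
Fix an estimator. We choose the stages one at a time. Suppose $\sigma_1,\dots,\sigma_{t-1}$ are chosen, and let $W_{t-1}$ be the total size of their jobs plus $A$. For $\sigma\in\Sigma$, let $g_\sigma$ be the estimate on $(\sigma_1,\dots,\sigma_{t-1},\sigma,0,\dots,0)$. Define
\[
g'_\sigma(u)=g_\sigma(u)\cdot\mathbf 1\Big[\int_u^1g_\sigma>W_{t-1}\Big].
\]
This function vanishes above $a_t$ and has mass $\lambda^t\sum_i\sigma_i$. Its value at $u$ depends only on the entries of $\sigma$ revealed at $u$. Let $g''_\sigma$ be obtained from it by averaging over $(0,b_t]$.

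After rescaling, the functions $g''_\sigma$ form an estimator for the block problem. So some $\sigma$ has $\|g''_\sigma\|^2>c_0\,o(\sigma)$. This $\sigma$ is nonzero, since both sides vanish at $0$. We take $\sigma_t=\sigma$.

Let $g$ be the estimate on the final vector. Consider the slice of $g$ on which $W_{t-1}<\int_u^1g\le W_t$. It agrees with $g'_{\sigma_t}$ on $(b_t,1]$ and has the same mass. Its squared norm is therefore at least $\|g''_{\sigma_t}\|^2$. The slices have disjoint supports, so $\|g\|^2\ge c_0\sum_to(\sigma_t)$. The lemma follows from \eqref{eq:chain} and $\sum_to(\sigma_t)\ge G$.
\end{proof}

We now restrict which sequences of jobs can occur. A \emph{guard} for the chain is a CNF formula on an ordered list of Boolean variables $y_1,y_2,\dots$. The variables are assigned to the levels of the chain, from the highest level down. Level $1$ has only $y_1$, and the formula contains the clause $(y_1)$. Every other level has any number of \emph{auxiliary} variables, followed by $h$ \emph{job} variables, which are the binary digits of the corresponding entry $\sigma_{t,i}$.

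An assignment to a prefix of the list is \emph{live} if it satisfies all clauses whose variables lie in the prefix. We need two properties that a guard may have.
\begin{itemize}
\item The guard is \emph{complete} if every vector in $\Sigma^G$ extends to a live assignment of all variables, in such a way that the variables at each level depend only on the jobs at that level and higher ones.
\item The guard is \emph{$B$-predictable} if some rule guesses each $\sigma_t$ from the variables that precede the first job variable of stage $t$, and on every live prefix errs on at most $B$ of the stages contained in that prefix. The rule need not be efficient.
\end{itemize}

\begin{lemma}\label{lem:guard}
From a guard and its chain one can construct in polynomial time a set-expression MEP, whose sampling probabilities are the levels of the chain, such that:
\begin{enumerate}
\item[(a)] if the guard is complete, then $c^*$ is at least the optimal ratio of the chain;
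\item[(b)] if the guard is $B$-predictable, then $c^*\le\kappa\big(1+C_0(B+1)/A^2\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each variable $y_j$ gets two entries $y_j^+$ and $y_j^-$, both sampled with probability equal to its level. Let $\Theta_j$ be the conjunction of the guard's clauses on $y_1,\dots,y_j$ and the clauses $y_i\vee\neg y_i$ for $i\le j$. In it, replace each literal $y_i$ by $y_i^+$ and each literal $\neg y_i$ by $y_i^-$.

Let $w_1=A$. Let $w_j=\lambda^t2^s$ if $y_j$ is the digit of weight $2^s$ of an entry in stage $t$, and let $w_j=0$ for auxiliary variables. Let $F_0=\sum_jw_j$, let $\Delta'$ be the length of the shortest interval of the chain, and put $F=F_0/(\eta\Delta')$. The query is
\[
f=\sum_jw_j\,(y_j^+\wedge\Theta_j)\;+\;F\cdot\bigvee_j(y_j^+\wedge y_j^-).
\]

A pair with $y_j^+=y_j^-=1$ is a \emph{clash}. In a vector without clashes, read the pairs $10$, $01$ and $00$ as true, false and missing. Its \emph{live part} is the longest live prefix with no missing variable. Then $\Theta_j$ holds exactly when $y_j$ is in the live part. If the live part is empty, then $f=0$. Otherwise, set all job digits outside the live part to $0$, obtaining $(\sigma_1,\dots,\sigma_G)$. The lower bound function of the vector is then the lower bound function of $(\sigma_1,\dots,\sigma_G)$ in the chain.

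(a) Completeness maps each vector of the chain to a vector with the same value of $f$ and the same lower bound function. The outcome of the former determines the outcome of the latter. So every estimator for the new MEP gives an estimator for the chain whose ratio is no larger.

(b) We first define the estimator on outcomes that show no clash. It is $0$ if the live part is empty. Otherwise it is the constant $A$ plus one contribution for each stage.

If the live part ends before the first job variable of stage $t$, this is known at level $a_t$, and the stage contributes $0$. Otherwise we obtain a guess for $\sigma_t$ at level $a_t$. We follow the rescaled optimal step schedule of the guess for as long as the revealed jobs agree with it. After a disagreement, the stage contributes $0$ down to level $b_t$, and its remaining mass is spread uniformly over $(0,b_t]$.

In each case the contribution is a schedule for the stage. Its squared norm is $o(\sigma_t)$ if the guess is right, and at most $C_0$ otherwise. At most $B+1$ guesses are wrong, counting the stage in which the live part ends. By Lemma~\ref{lem:orth}, the second moment on a vector without clashes is at most
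\[
\kappa\Big(A^2+\sum_to(\sigma_t)+C_0(B+1)\Big).
\]
By \eqref{eq:chain}, the ratio on such vectors is as claimed.

Now let $v$ have a clash, and let $p$ be the highest level of a clash. For $u>p$ the estimate is already defined, and it has mass at most $f(v)-F$. On $(0,p]$ we use $F/p$. On the last interval, where $v$ is known, we also add whatever mass remains. The whole estimate is $(F/p)\mathbf 1_{(0,p]}$ plus a nonnegative step function of mass at most $F_0$. Its norm is at most
\[
F/\sqrt p+F_0/\sqrt{\Delta'}\le(1+\eta)F/\sqrt p.
\]
Every schedule for $L_v$ has mass at least $F$ on $(0,p]$, so $\opt(v)\ge F^2/p$. The ratio on $v$ is thus at most $(1+\eta)^2\le\kappa$.
\end{proof}

\subsection{Hardness of approximating the optimal ratio}

We need a guard that is complete when a quantified Boolean formula is true, and predictable when it is false. The jobs will serve as the challenges of an interactive proof. A prover who can choose one challenge can cheat in the usual protocol, and the other challenges then remain unpredictable. We prevent this by having the verifier keep every claim ever made and challenge all of them again in each round.

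\begin{lemma}\label{lem:protocol}
Let $\Phi$ be a fully quantified 3-CNF formula with $n$ variables and at most $n$ clauses. Let $T\ge1$, let $\F$ be an explicitly given field with at least $2T$ elements, and put $R=n(n+1)$ and $D=6nT$. There is a $T$-round protocol with a verifier that runs in time polynomial in $n$, $T$ and $\log|\F|$. In each round the prover sends a message, the verifier performs a check, and a challenge $z\in\F$ is announced. The protocol has these properties.
\begin{enumerate}
\item[(a)] If $\Phi$ is true, some prover passes all checks, for every sequence of challenges.
\item[(b)] If $\Phi$ is false, each history that has just passed a check determines a set $Z\subseteq\F$ with $|Z|\le D$. In any history whose checks all pass, at most $R$ challenges lie outside the set $Z$ of their round.
\end{enumerate}
\end{lemma}
\begin{proof}
We use Shen's sequence of polynomials \cite{Shen}. Let $P_R$ be the usual arithmetization of the 3-CNF formula. It has degree at most $3n$ and agrees with the formula on $\{0,1\}^n$. For a polynomial $P$ and a variable $x_i$, let $P^0$ and $P^1$ result from setting $x_i$ to $0$ and $1$. Consider the three operations
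\[
P^0P^1,\qquad 1-(1-P^0)(1-P^1),\qquad (1-x_i)P^0+x_iP^1 .
\]
The first two eliminate a universal or an existential quantifier. The third linearizes $x_i$ and does not increase the degree.

Eliminate the quantifiers from the inside out, linearizing all $n$ variables before each elimination. This gives polynomials $P_R,P_{R-1},\dots,P_0$ on $\F^n$, all of degree at most $3n$. The polynomial $P_0$ is the constant truth value of $\Phi$. For $d<R$, the value $P_d(x)$ is an explicit function of $x$ and of the values of $P_{d+1}$ at two points determined by $x$.

The verifier keeps lists $\mathcal C_0,\dots,\mathcal C_R$. An element $(x,a)$ of $\mathcal C_d$ is the claim $P_d(x)=a$. Initially the only claim is $(0,1)\in\mathcal C_0$. Claims are never deleted, and a list gains at most one claim per round. A round proceeds as follows.
\begin{enumerate}
\item For each $d<R$ with $\mathcal C_d$ nonempty, consider the at most $2T$ points at which $P_{d+1}$ is needed to test the claims in $\mathcal C_d$. Let $\Gamma_d:\F\to\F^n$ be the interpolating curve, of degree less than $2T$, that passes through them at fixed distinct parameters. The prover sends a univariate polynomial $q_d$ of degree at most $D$.
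\item The verifier tests every claim in $\mathcal C_d$, using the values of $q_d$ at those parameters in place of the values of $P_{d+1}$. It tests the claims in $\mathcal C_R$ by evaluating $P_R$ directly.
\item The challenge $z$ is announced. For every $d$ in step 1, the claim $(\Gamma_d(z),q_d(z))$ is added to $\mathcal C_{d+1}$.
\end{enumerate}

If $\Phi$ is true, the prover sends $q_d=P_{d+1}\circ\Gamma_d$. All claims are then true, which proves (a).

If $\Phi$ is false, the initial claim is false. Let $d$ be the largest index for which $\mathcal C_d$ contains a false claim. This index never decreases. If the check passes, then $d<R$ and $q_d\ne P_{d+1}\circ\Gamma_d$. Let $Z$ be the set on which these two polynomials agree, so $|Z|\le D$. A challenge outside $Z$ adds a false claim to $\mathcal C_{d+1}$ and so increases $d$. This can happen at most $R$ times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pspace}]
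Membership in $\PSPACE$ follows from Theorem~\ref{thm:optimal}(ii). For hardness, let $\Phi$ be as in Lemma~\ref{lem:protocol}. Deciding such formulas is $\PSPACE$-complete, and by padding we may assume that $n$ is large. Put
\[
T=n^6,\qquad G=T^2,\qquad A=n^5.
\]
Group the $G$ stages into $T$ rounds of $T$ consecutive stages. Let $\F$ be the field with $2^{TNh}$ elements, which can be constructed in deterministic polynomial time \cite{Shoup}. Identify $\F$ with $\Sigma^T$, so that the jobs of a round spell its challenge.

At the first level of each round we place auxiliary variables for the prover's message. We also place there one variable for each gate of a circuit that computes the verifier's check from the history. The clauses say that every gate has the correct value and that the check passes. They involve only variables that precede the challenge. This guard has polynomial size.

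If $\Phi$ is true, the guard is complete by Lemma~\ref{lem:protocol}(a). As $A^2/G=n^{-2}$, Lemmas~\ref{lem:chain} and~\ref{lem:guard}(a) give, for large $n$,
\begin{equation}\label{eq:true}
c^*\ge U-\eps/2.
\end{equation}

If $\Phi$ is false, we predict as follows. Within a round, consider the elements of its set $Z\subseteq\Sigma^T$ that extend the stages seen so far. Guess the most frequent next symbol among them, or guess arbitrarily if there are none. Every error at least halves the number of these elements. So a round whose challenge lies in $Z$ causes at most $\log_2D$ errors. On a live prefix, at most $R$ finished rounds have a challenge outside $Z$, and at most one round is unfinished. Each of these causes at most $T$ errors. The guard is therefore $B$-predictable with
\[
B=T\log_2D+(R+1)T=O(n^8).
\]
Since $A^2=n^{10}$, Lemma~\ref{lem:guard}(b) gives $c^*\le1+\eps$ for large $n$.
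\end{proof}

\subsection{Hardness of evaluating a good estimator}

Hardness of computing $c^*$ does not by itself rule out efficient estimators that perform well. The further point is that a small estimator would be a short certificate, checkable in the polynomial hierarchy, that $c^*$ is small.

\begin{proof}[Proof of Theorem~\ref{thm:circuit}]
Fix rationals $c$ and $\delta>0$ with $(1+\delta)^2(U-\eps)\le c<U-\eps/2$. Given $\Phi$, construct the MEP above.

Let $\mathcal E$ be any circuit with the input and output format of a circuit estimator, and let $\mu(S)$ be its mean output on the outcome $S$. We use Stockmeyer's theorem \cite{Stockmeyer}: a $\#\mathsf P$ function can be approximated within any fixed factor greater than $1$ in deterministic polynomial time with a $\Sigma_2^p$ oracle. Nonzero outputs of $\mathcal E$ are at least $2^{-|\mathcal E|}$. After rounding them up to a common denominator of polynomial length, the theorem gives a value
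\[
\mu(S)\le\tilde\mu(S)\le(1+\delta)\mu(S).
\]

For a vector $v$ with successive outcomes $S_0,\dots,S_K$, define $M_{-1}=0$ and
\[
M_k=\min\{\underline f(S_k),\ M_{k-1}+\Delta_k\tilde\mu(S_k)\}.
\]
The step function $g_v$ with values $(M_k-M_{k-1})/\Delta_k$ is nonnegative, and its value depends only on the outcome. Call $\mathcal E$ \emph{good} if $M_K=f(v)$ and $\|g_v\|^2\le c\opt(v)$ for every $v$.

If a good circuit exists, then $c^*\le c$, and $\Phi$ is false by \eqref{eq:true}.

Conversely, suppose $\Phi$ is false. Then $c^*\le1+\eps$, so by hypothesis there is a $(U-\eps)$-competitive circuit estimator $\mathcal E$ of polynomial size. Its means $\mu$ form an estimator, so $\sum_{i\le k}\Delta_i\mu(S_i)\le\underline f(S_k)$. Induction on $k$ gives $M_k\ge\sum_{i\le k}\Delta_i\mu(S_i)$, and hence $M_K=f(v)$. Also $g_v\le(1+\delta)\mu$ pointwise. By Jensen's inequality, $\|g_v\|^2\le(1+\delta)^2(U-\eps)\opt(v)$. So $\mathcal E$ is good.

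Thus $\Phi$ is false exactly when there is a polynomial-size $\mathcal E$ such that, for all $v$, a polynomial-time test with a $\Sigma_2^p$ oracle succeeds. This places $\PSPACE$ in $\Sigma_4^p$.
\end{proof}

For the last theorem we replace the interactive proof by commitments. A one-way permutation secure against polynomial-size circuits gives a noninteractive bit commitment scheme with two properties \cite[Section 4.4.1]{Goldreich}. No string can be opened both as $0$ and as $1$. And polynomial-size circuits have negligible advantage in distinguishing a random commitment to $0$ from a random commitment to $1$.

\begin{proof}[Proof of Theorem~\ref{thm:crypto}]
Choose a constant $A$ with $\kappa(1+C_0/A^2)\le1+\eps$. By Lemma~\ref{lem:chain}, we can then choose a constant $G$ for which the chain has optimal ratio greater than $U-\eps$. Let $p=b_G$.

We first choose $\delta$. Consider nonnegative step functions of the outcome in this fixed chain, with relative bias at most $\delta$ and second moment at most $(U-\eps)\opt$ on every vector. They form a compact subset of a finite-dimensional space. These subsets shrink as $\delta\downarrow0$, and their intersection is empty. Fix $\delta>0$ for which the subset is empty.

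The guard for $\mathcal M_n$ is as follows. The first auxiliary variables of stage $1$ hold commitments, with security parameter $n$, to all job digits of all stages. At each level, further auxiliary variables hold openings of the commitments for that level, and the gate values of a circuit that verifies them. The clauses require the openings to be valid and the job digits to equal the opened bits. Since a commitment can be opened to at most one bit, the guard is $0$-predictable. Lemma~\ref{lem:guard}(b) gives $c^*\le1+\eps$.

Suppose that, for infinitely many $n$, polynomial-size circuits have relative bias at most $\delta$ and ratio at most $U-\eps$. For $\sigma\in\Sigma^G$, let $X_n(\sigma)$ be the random data vector obtained by committing to the digits of $\sigma$ and opening them honestly. It has the same lower bound function and the same value of $f$ as $\sigma$ has in the chain. Let $\mu_{n,k}(\sigma)$ be the mean output of the circuit on $X_n(\sigma)$ in interval $k$. The chain is fixed, so competitiveness bounds the second moments of these outputs by a constant $C_1$.

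Let $\sigma$ and $\sigma'$ have the same outcome in interval $k$ of the chain. The inputs to the circuit then differ in distribution only through a constant number of unopened commitments. By a hybrid argument, they are computationally indistinguishable. Truncating the output at a constant $Y$ changes its mean by at most $C_1/Y$. The truncated mean divided by $Y$ is, up to negligible rounding, the acceptance probability of a polynomial-size test. Letting $n\to\infty$ and then $Y\to\infty$, we get
\[
\mu_{n,k}(\sigma)-\mu_{n,k}(\sigma')\to0.
\]

Pass to a subsequence on which the finitely many bounded quantities $\mu_{n,k}(\sigma)$ all converge. The limit is a nonnegative step function of the outcome in the chain, with relative bias at most $\delta$. By Jensen's inequality its second moment is at most $(U-\eps)\opt$ on every vector. This contradicts the choice of $\delta$.
\end{proof}

\end{document}
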